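\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{booktabs}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Learnability in Semantic Communication through an Explicit Pair of Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semantic receiver decodes best when it knows how often each meaning occurs. Lahoud and Khawam showed that this prior can be learned from received messages exactly when the effective transmission matrix has full column rank. This paper gives a shorter proof of their theorem: if $v$ is a kernel vector of unit $\ell_1$ norm, then $|v|$ and $|v|+v$ are distinct priors with the same output distribution. The argument needs neither the step-size analysis of the original proof nor the sign decomposition of the classical proof for finite mixtures. We also prove the two accompanying finite-sample theorems, on estimation error and semantic distortion, in a few lines each. Both follow under the original hypotheses with stronger bounds, from which the factor $\sqrt{M}$ for an alphabet of $M$ messages disappears.
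\end{abstract}

\section{Introduction}
In semantic communication, success is measured by how well the receiver recovers the intended meaning. Shao {\it et al.} \cite{Shao24} distinguish the task of designing a language from the task of using one that is already fixed. In the second task, a receiver may know both the encoder and the channel and still decode poorly, because the best interpretation of a message depends on a source prior that it does not know.

Can the receiver learn this prior by listening? Lahoud and Khawam \cite{LK25} answered this question with three theorems. The first, which we take as their main theorem, characterizes learnability by a rank condition. The second bounds the error of the pseudoinverse estimator after $T$ observations. The third bounds the additional distortion caused by decoding with that estimate.

We prove all three at full strength, using only elementary linear algebra and the Cauchy--Schwarz inequality. For the rank condition, we write down two indistinguishable priors in closed form. This removes most of the original proof. The saving over the classical mixture argument \cite{YS68}, which is already short, is small, and we identify it precisely. For the two bounds, we use known techniques that shorten the proofs and improve the constants.

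\section{Related Work}
The rank condition is an instance of identifiability for finite mixtures, a subject studied by Teicher \cite{Teicher63}. Yakowitz and Spragins \cite{YS68} proved that identifiability is equivalent to linear independence of the components. Their argument separates a linear relation according to the signs of its coefficients and normalizes both sides. It is the simplest earlier proof that we know, and the closest to ours. The same criterion appears in the label shift literature \cite[Lemma~1]{Garg20}. The proof in \cite{LK25} instead perturbs a prior by a sufficiently small multiple of a kernel vector.

Estimating a distribution by inverting a channel is also standard. Lipton {\it et al.} \cite{Lipton18} analyzed the method under label shift, and Kairouz {\it et al.} \cite{Kairouz16} under local privacy. For invertible channels, Zamani {\it et al.} \cite[Theorem~2]{Zamani26} show that the estimator is unbiased and compute its error exactly. Our second-moment calculation is the usual one in this area.

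Decisions based on an estimated prior belong to empirical Bayes and compound decision theory, where Van Ryzin \cite{VanRyzin66} bounded the regret for finite loss matrices. Jiao {\it et al.} \cite[Theorem~2]{Jiao12} treated binary detection with labeled samples, using unbiasedness to eliminate the optimal detector from the expected regret. Our distortion proof applies their idea to $N$ meanings and the pseudoinverse estimator.

What we add is the closed-form pair of priors and the sharper forms of the bounds in \cite{LK25}. We do not know a reference for the pair, although so elementary a device may be folklore. None of the cited results is invoked in our proofs.

\section{System Model}
We use the model of \cite{LK25}, written in vector notation.

\subsection{Sequential Transmission Model}
The meanings are $w_1,\ldots,w_N$. A \emph{prior} is a vector $p\in\R^N$ with nonnegative entries summing to one. The encoder $U\in\R^{M\times N}$ and the channel $C\in\R^{M\times M}$ are column-stochastic. Hence so is $A=CU$, whose entry $A_{mn}$ is the probability of receiving $\hat s_m$ when the meaning is $w_n$. In particular, $A$ preserves coordinate sums:
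\begin{equation}
\sum_{m=1}^M (Ax)_m=\sum_{n=1}^N x_n \qquad\text{for all } x\in\R^N.
\label{eq:mass}
\end{equation}
The received messages are i.i.d.\ with distribution $q=Ap$.

\subsection{Distribution Learning Problem}
The system is \emph{learnable} if distinct priors $p$ always produce distinct distributions $Ap$. This is the property characterized in \cite[Appendix~A]{LK25}. Corollary~\ref{cor:consistent} shows that it is equivalent to the existence of a consistent estimator.

Represent the $t$-th received message by the corresponding standard basis vector $Z_t\in\R^M$, so that $\E Z_t=q$. When $\rank(A)=N$, the receiver forms
\begin{equation}
\hat q_T=\frac1T\sum_{t=1}^T Z_t,\qquad \hat p_T=A^\dagger\hat q_T,
\end{equation}
where $A^\dagger=(A^\top A)^{-1}A^\top$. This matrix satisfies $A^\dagger A=I$ and has operator norm $1/\smin(A)$, the reciprocal of the smallest singular value of $A$. Therefore
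\begin{equation}
\hat p_T-p=A^\dagger(\hat q_T-q),\qquad \E\hat p_T=p.
\label{eq:linear}
\end{equation}

\subsection{Performance Metrics}

\paragraph{Estimation Error} The first metric is $\|\hat p_T-p\|_2$.

\paragraph{Semantic Distortion} Let $d$ be a distortion measure with $|d|\le d_{\max}$. A decoder $V$ maps received messages to meanings. Its average distortion when $w_n$ is sent is
\begin{equation}
r_V(n)=\sum_{m=1}^M A_{mn}\,d(w_n,V(\hat s_m))\in[-d_{\max},d_{\max}],
\label{eq:risk}
\end{equation}
so its semantic distortion is $\langle p,r_V\rangle$. A receiver that uses $x\in\R^N$ in place of the prior chooses
\begin{equation}
V_x(\hat s_m)\in\argmin_{\hat w}\sum_{n=1}^N x_nA_{mn}\,d(w_n,\hat w).
\end{equation}
Summing over $m$ shows that $V_x$ minimizes $\langle x,r_V\rangle$ over all decoders $V$. The second metric is the gap
\begin{equation}
\Delta D_T=\langle p,r_{V_{\hat p_T}}\rangle-\langle p,r_{V_p}\rangle.
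\end{equation}

\subsection{Key Assumptions}
The hypotheses are those of \cite{LK25}:
\begin{enumerate}
\item The receiver knows $U$ and $C$.
\item The source is i.i.d., and the encoder and channel act independently on successive meanings.
\item For the two finite-sample bounds, $\rank(A)=N$.
\end{enumerate}
The prior may have zero entries, $\hat p_T$ need not be a probability vector, and decoding ties may be broken arbitrarily.

\section{Short Proofs of the Distribution Learning Theorems}
We treat learnability first, then the estimation error, and finally the distortion gap. The theorems carry the same numbers as in \cite{LK25}.

\subsection{Fundamental Learnability}
For a vector $v$, let $|v|$ denote its entrywise absolute value.

\begin{theorem}[Rank Criterion for Learnability]
\label{thm:learnability}
Learnability is equivalent to $\rank(CU)=N$.
\end{theorem}

\begin{proof}
If $\rank(A)=N$, then $A$ is injective. Otherwise, take $v$ with $Av=0$ and $\|v\|_1=1$, so that $|v|$ is a prior. The vector $|v|+v$ is nonnegative and has the same image under $A$, hence the same sum by \eqref{eq:mass}. It is therefore a second prior with the same output distribution.
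\end{proof}

This proof omits the following steps of the earlier ones:
\begin{itemize}
\item The perturbation proof \cite{LK25} shows that $v$ has entries of both signs, selects a base prior, computes an admissible step size from a minimum of ratios, and checks nonnegativity by cases. With the base prior $|v|$, the single inequality $|a|+a\ge0$ replaces all of this.
\item The mixture proof \cite{YS68}, in our notation, splits $v=v^+-v^-$ and uses \eqref{eq:mass} to equate the sums of the two parts. It must then check that the common sum is nonzero before dividing by it, and that the two resulting priors differ. Here there is no split, the only normalization is that of a nonzero vector, and the priors differ by $v$ by construction.
\end{itemize}
The three proofs rest on the same principle. Indeed, $|v|+v=2v^+$ is one member of the classical pair, and $|v|$ is the midpoint of that pair.

\begin{remark}
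Apart from linearity, the only property of $A$ used is \eqref{eq:mass}, and it cannot be dropped. The matrix $A=(1\;\;2)$ has rank one, yet it distinguishes all priors on two meanings.
\end{remark}

\subsection{Convergence Analysis}
The rate of convergence follows from the fact that every observation $Z_t$ has unit length.

\begin{theorem}[Estimation Error]
\label{thm:convergence}
If the system is learnable, then for every prior $p$ and every $T\ge1$,
\begin{equation}
\E\|\hat p_T-p\|_2\le\frac{\sqrt{1-1/M}}{\smin(A)\sqrt T}\le\frac{\sqrt M}{2\smin(A)\sqrt T}.
\label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
The $Z_t$ are independent unit vectors with mean $q$, and $\|q\|_2^2\ge1/M$ by Cauchy--Schwarz. Hence
\begin{equation*}
\E\|\hat q_T-q\|_2^2=\frac{1-\|q\|_2^2}{T}\le\frac{1-1/M}{T}.
\end{equation*}
By \eqref{eq:linear}, $\|\hat p_T-p\|_2\le\|\hat q_T-q\|_2/\smin(A)$, so the first inequality follows from $\E X\le\sqrt{\E X^2}$. The second is equivalent to $(M-2)^2\ge0$.
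\end{proof}

The last expression in \eqref{eq:rate} is the bound of \cite{LK25}. Its factor $\sqrt M$ comes from bounding each of the $M$ coordinate variances by $1/4$, and the proof above is the original one with that step left out. For $A=I$ and a uniform prior, the middle expression equals the root-mean-square error.

\subsection{Performance Impact}
Since distortion is an inner product with the prior, decoders can be compared through their vectors $r_V$.

\begin{theorem}[Distortion Gap]
\label{thm:distortion}
If the system is learnable and $|d|\le d_{\max}$, then for every prior $p$ and every $T\ge1$,
\begin{equation}
\E\,\Delta D_T\le\frac{d_{\max}\sqrt{N(1-1/M)}}{\smin(A)\sqrt T}\le\frac{d_{\max}\sqrt{NM}}{2\smin(A)\sqrt T}.
\label{eq:gap}
\end{equation}
\end{theorem}

\begin{proof}
Write $\hat r=r_{V_{\hat p_T}}$ and $r^*=r_{V_p}$, where $V_p$ is a fixed optimal decoder. Optimality of $V_{\hat p_T}$ and \eqref{eq:linear} give
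\begin{equation*}
\E\langle\hat p_T,\hat r\rangle\le\E\langle\hat p_T,r^*\rangle=\langle p,r^*\rangle.
\end{equation*}
Since $\|\hat r\|_2\le d_{\max}\sqrt N$ by \eqref{eq:risk}, we obtain
\begin{equation*}
\E\,\Delta D_T\le\E\langle p-\hat p_T,\hat r\rangle\le d_{\max}\sqrt N\;\E\|\hat p_T-p\|_2.
\end{equation*}
Now apply Theorem~\ref{thm:convergence}.
\end{proof}

Even the last expression in \eqref{eq:gap} is half the bound of \cite{LK25}. The proof there takes a maximum over reconstructions for each message and pays for the estimation error twice, once for each decoder. Here, as in \cite{Jiao12}, the error associated with the fixed decoder has mean zero.

\begin{remark}
In \cite[Appendix~B]{LK25}, the contribution of $\hat s_m$ to the gap is displayed with an additional weight $q_m$. Each contribution is nonnegative by the definition of $V_p$, and $q_m\le1$. Thus \eqref{eq:gap} also bounds that weighted quantity.
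\end{remark}

\subsection{Special Cases and Consequences}
The criterion for deterministic encoders in \cite{LK25} follows without separating cases.

\begin{corollary}[Deterministic Encoding]
Suppose that $w_n$ is always encoded as message $i_n$. The system is learnable exactly when columns $i_1,\ldots,i_N$ of $C$ form a linearly independent list. In particular, a repeated index rules out learnability for every channel.
\end{corollary}

\begin{proof}
This list is the list of columns of $CU$, so Theorem~\ref{thm:learnability} applies.
\end{proof}

The explicit pair of priors also limits every estimator in a rank-deficient system.

\begin{corollary}[Consistent Estimation]
\label{cor:consistent}
An estimator that converges in probability to $p$ for every prior $p$ exists if and only if $\rank(A)=N$. If $\rank(A)<N$, then for every $T$ and every estimator, some prior makes the $\ell_1$ error at least $1/2$ with probability at least $1/2$.
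\end{corollary}

\begin{proof}
The argument is given in Appendix~\ref{app:consistent}.
\end{proof}

\section{Numerical Comparison}
Table~\ref{tab:bounds} evaluates the bounds at the three values of $\smin$ reported for the CIFAR-10 systems of \cite{LK25}. The entries are values of the formulas, and no new experiment is involved. With $M=30$, the estimation bound improves by a factor of about $2.8$ and the distortion bound by about $5.6$.

\begin{table}[t]
\centering
\caption{Upper bounds for $N=M=30$, $T=10{,}000$, and $d_{\max}=1$}
\label{tab:bounds}
\begin{tabular}{ccccc}
\toprule
& \multicolumn{2}{c}{Estimation error} & \multicolumn{2}{c}{Distortion gap}\\
$\smin$ & \cite{LK25} & Theorem~\ref{thm:convergence} & \cite{LK25} & Theorem~\ref{thm:distortion}\\
\midrule
0.706 & 0.039 & 0.014 & 0.425 & 0.076\\
0.172 & 0.159 & 0.057 & 1.744 & 0.313\\
0.098 & 0.279 & 0.100 & 3.061 & 0.550\\
\bottomrule
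\end{tabular}
\end{table}

\section{Conclusion}
This paper reduced the learnability theorem of Lahoud and Khawam to one observation: a normalized kernel vector $v$ yields the indistinguishable priors $|v|$ and $|v|+v$. When no such vector exists, the pseudoinverse estimator is an unbiased sample mean. Its second moment then controls both the estimation error and the distortion gap, without the factor $\sqrt M$.

\appendices
\section{Proof of Corollary~\ref{cor:consistent}}
\label{app:consistent}

\paragraph{Sufficiency} If $\rank(A)=N$, then Theorem~\ref{thm:convergence} and Markov's inequality show that $\hat p_T\to p$ in probability.

\paragraph{Necessity} If $\rank(A)<N$, take $p=|v|$ and $p'=|v|+v$ from the proof of Theorem~\ref{thm:learnability}. The observations have the same distribution under both priors, and hence so does any estimator $\tilde p_T$. Since $\|p-p'\|_1=1$, the events
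\begin{equation*}
\{\|\tilde p_T-p\|_1<1/2\}\quad\text{and}\quad\{\|\tilde p_T-p'\|_1<1/2\}
\end{equation*}
are disjoint. For every $T$, one of them therefore has probability at most $1/2$. In particular, their probabilities cannot both tend to one. \hfill$\square$

\end{document}
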